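\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sRS}{\mathsf{R}^{\star}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof that the Periodic Reference is Asymptotically Optimal for DNA Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time needed to synthesize a batch of DNA strands in parallel is the length of a common supersequence, called the reference. Elishco and Huleihel studied independent strands of length $n$, drawn from the maximum-entropy distribution on sequences whose homopolymer runs have length at most $k$. Their main theorem says that for large batches of polynomial size the periodic reference $\overline{\mathsf{ACGT}}$ is asymptotically optimal. We derive this from one conditional expectation and the Azuma--Hoeffding inequality. The proof covers every fixed alphabet and every batch size that tends to infinity subexponentially in $n$. It gives the cost per symbol explicitly, with error bounds that do not depend on $k$. One inequality in the original preprint's statement is printed in the wrong direction. We prove the corrected statement and show that the correction is necessary.
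\end{abstract}

\section{Introduction}\label{sec:intro}

In DNA data storage, a file is encoded as a large pool of short strands, and writing these strands is a major expense. An array-based synthesizer writes many of them at once. It follows a fixed \emph{reference} sequence, and in each cycle it offers the current symbol of the reference to any strands that need it. A strand can be written exactly when it is a subsequence of the reference. The \emph{cost} of a batch is therefore the length of its shortest common supersequence.

Long repetitions of one nucleotide, or \emph{homopolymer runs}, cause sequencing errors, so encoders usually limit runs to some length $k$. Elishco and Huleihel \cite{EH} model the encoded strands as independent samples from the maximum-entropy measure for this constraint. Their main theorem is that, for a large batch, no reference improves on the periodic one to first order in the strand length. This paper gives a short proof of that theorem.

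\subsection{Main Contributions}

Suppose that a strand has been partly written, and rank the symbols of the alphabet by how soon the reference offers them next. Writing the symbol of rank $j$ takes at least $j$ cycles. The least likely next symbol is a repeat of the last one, and the other symbols are equally likely. The expected rank is thus smallest when the repeat is ranked last, as it always is by the periodic reference. After centering and adding a bounded correction for the current run, the sum of the ranks is a submartingale for every reference and a martingale for the periodic one. The Azuma--Hoeffding inequality then gives the lower and upper bounds together.

The proof in \cite{EH} has three main steps, and this argument removes or shortens each of them.
\begin{itemize}
\item It compares the full distributions of the costs under two references, by exchanging dependent increments one at a time. We compare only the expectations of a single step.
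\item It builds a Perron eigenvector of a modified de Bruijn graph by recursion on $k$, supported by lemmas on two families of polynomials. We write the eigenvector as a geometric sum and check it in one line.
\item It uses a concentration inequality for Markov chains whose exponent involves a hitting time that depends on $k$. Our correction lies in $[0,1]$ for all $k$, so growing $k$ needs no extra work.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{EH}, which contains the only earlier proof for general $k$ that we know of.\footnote{Our numbering and comments refer to the arXiv version of April 2022. We have not examined the full text of the journal version.} The observation that a repeat is the least likely continuation, and that this is what favors the periodic reference, is due to that paper. We reprove it and assume none of the results of \cite{EH}.

Makarychev, R\'acz, Rashtchian and Yekhanin \cite{MRRY} had treated uniform quaternary strands, both unconstrained and with $k=1$, sharpening a bound of Jiang and Li \cite{JL} for the unconstrained case. We take two ideas from \cite{MRRY}: the waiting times for the different symbols are distinct positive integers, and a union bound over references turns an estimate for one strand into an estimate for a batch.

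Our remaining tools are classical. The distribution of run lengths under maximum entropy is well known; see Zehavi and Wolf \cite{ZW}. Our correction solves a Poisson equation, and combining such a solution with a martingale inequality is a standard device, used for example by Glynn and Ormoneit \cite{GO}. On the combinatorial side, Hirschberg and R\'egnier \cite{HR} showed that the periodic word has the most subsequences of each length. Lenz et al.\ \cite{Lenz,LMRS} studied how much information can be written with a periodic reference in a given time.

\subsection{Organization}

Section~\ref{sec:setup} gives the model and the theorem, and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:exact}, on which the proof does not depend, deals with the reversed inequality in \cite{EH}. Section~\ref{sec:conc} concludes.

\section{Setup and Problem Statement}\label{sec:setup}

Fix an alphabet $[r]=\{0,\dots,r-1\}$ with $r\geq2$; for DNA, $r=4$. A \emph{reference} is an infinite sequence $\sR=\sR_1\sR_2\cdots$ over $[r]$ in which every symbol occurs infinitely often. We write $\overline{w}=www\cdots$, and call $\sRS=\overline{01\dots(r-1)}$ the periodic reference. A finite word is turned into a reference by appending $\sRS$.

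\begin{definition}[Synthesis cost]
For a word $\sS$, let $\cost_{\sR}(\sS)$ be the length of the shortest prefix of $\sR$ that contains $\sS$ as a subsequence. For a batch (a multiset of words) $\cS$, let
\[
\cost_{\sR}(\cS)=\max_{\sS\in\cS}\cost_{\sR}(\sS),\qquad \cost(\cS)=\min_{\sR}\cost_{\sR}(\cS).
\]
\end{definition}

Thus $\cost(\cS)$ is the length of a shortest common supersequence, which may depend on the batch.

\subsection{The Constrained System and its Measure}

Let $k\geq1$. A word or sequence is \emph{admissible} if it has no $k+1$ consecutive equal symbols. Let $\mu$ be the stationary measure of maximum entropy on bi-infinite admissible sequences. As in \cite{EH}, this measure is specified by the following standard result of Shannon and Parry.

\begin{lemma}[{Maximum-entropy measure \cite{Parry}, \cite[Ch.~8]{Walters}}]\label{lem:parry}
Let $A$ be the $0$--$1$ adjacency matrix of a finite strongly connected directed graph, and suppose that $A\phi=\lambda\phi$ for a positive vector $\phi$. Then the unique stationary measure of maximum entropy on bi-infinite paths is the stationary Markov chain with transition probabilities $A_{u,v}\phi_v/(\lambda\phi_u)$.
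\end{lemma}

A \emph{random strand} $\sS=\sS_1\cdots\sS_n$ consists of coordinates $1,\dots,n$ of a sample from $\mu$.

\subsection{Problem Statement and Main Result}

Let $\lambda$ be the unique positive solution of the first equation below, and define $L$ and $\sC$ by the other two:
\begin{equation}\label{eq:constants}
(r-1)\sum_{j=1}^k\lambda^{-j}=1,\qquad L=(r-1)\sum_{j=1}^k j\lambda^{-j},\qquad \sC=r-\frac{r}{2L}.
\end{equation}
Since $L\geq1$, we have $1\leq r/2\leq\sC<r$. For $r=4$ and $k=1,2,3$, the values of $\sC$ are approximately $2$, $2.345$ and $2.449$.

\begin{theorem}[Optimal reference]\label{th:main}
Let $r\geq2$, $k\geq1$ and $\epsilon>0$, and put $\gamma=\epsilon^2/(2r^2)$. Let $\cS_k$ be a batch of $\sM$ independent random strands of length $n$, where $n\geq2r/\epsilon$ and $\sM\geq1+(r\ln r)/\gamma$. Then, with probability at least $1-(\sM+1)e^{-\gamma n}$,
\begin{equation}\label{eq:main}
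(\sC-\epsilon)n\leq\cost(\cS_k)\leq\cost_{\sRS}(\cS_k)\leq(\sC+\epsilon)n.
\end{equation}
In particular, fix $r$ and $\epsilon$, let $k$ be any function of $n$, and let $\sM\to\infty$ with $\ln\sM=o(n)$. Then \eqref{eq:main} holds with probability at least $1-1/n$ for all large $n$.
\end{theorem}

This contains the regime of \cite[Theorem~1]{EH}, in which $n\to\infty$, $n\leq\sM\leq n^d$ for a constant $d$, and $k$ is fixed or growing. In that regime one may even take $\epsilon=r\sqrt{2(d+2)(\ln n)/n}$ for large $n$. If $k\to\infty$, then $\lambda\uparrow r$ and $L\to r/(r-1)$, so for fixed $\epsilon$ one may replace $\sC$ by its limit $(r+1)/2$ in the last assertion.

\begin{remark}\label{rem:order}
In \cite[Theorem~1]{EH} the two middle terms of \eqref{eq:main} appear in the opposite order. Since $\cost\leq\cost_{\sRS}$ by definition, that order would make a prefix of $\sRS$ an exactly shortest common supersequence. Proposition~\ref{prop:false} shows that this is false in general. The content of the theorem is that both costs lie within $\epsilon n$ of $\sC n$, and later work cites it as asymptotic optimality \cite{LYG}.
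\end{remark}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We state what is needed about $\mu$, deduce Theorem~\ref{th:main}, and then verify the statement about $\mu$.

\subsection{From the Structure of $\mu$ to Theorem~\ref{th:main}}

In a bi-infinite admissible sequence, let $\ell_i\in\{1,\dots,k\}$ be the largest $\ell$ such that $\sS_{i-\ell+1}=\dots=\sS_i$. Call $(\sS_i,\ell_i)$ the \emph{state} at time $i$.

\begin{lemma}[Repeats are least likely]\label{lem:mu}
Under $\mu$ the states form a Markov chain. It moves from $(a,\ell)$ to $(a,\ell+1)$ with probability $p_\ell$, and to each $(b,1)$ with $b\neq a$ with probability $q_\ell$, where
\[
p_\ell\leq q_\ell,\qquad p_k=0,\qquad 1+\sum_{j=1}^kp_1\cdots p_j=L.
\]
\end{lemma}

The last identity says that $L$ is the mean length of a run. We also use the following classical inequality.

\begin{lemma}[{Azuma--Hoeffding \cite[Sec.~6]{McD}}]\label{lem:azuma}
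Let $W$ be a sum of at most $n$ martingale differences, each of which lies in an interval of length $r$ determined by the past. Then for $t>0$, each of $\pr(W\geq t)$ and $\pr(W\leq-t)$ is at most $\exp(-2t^2/(r^2n))$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Fix a reference $\sR$ and embed a random strand $\sS$ greedily: $\tau_0=0$, and $\tau_i$ is the first position after $\tau_{i-1}$ at which $\sR$ has the symbol $\sS_i$. Then $\cost_{\sR}(\sS)=\tau_n$. Rank the symbols from $1$ to $r$ in order of their first appearance after position $\tau_{i-1}$, and let $Y_i$ be the rank of $\sS_i$. Clearly $Y_i\leq\tau_i-\tau_{i-1}$, with equality for $\sRS$. Hence
\begin{equation}\label{eq:ranks}
\cost_{\sR}(\sS)\geq Y_1+\dots+Y_n,\quad\text{with equality if }\sR=\sRS.
\end{equation}

\emph{The correction.} Let $h(\ell)$ be $r-\sC$ times the expected number of repeats still to come in a run of current length $\ell$, that is,
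\[
h(\ell)=(r-\sC)\sum_{j=\ell}^kp_\ell\cdots p_j,\qquad h(k+1)=0.
\]
From $p_\ell+(r-1)q_\ell=1$ and $p_\ell\leq q_\ell$ we get $p_\ell\leq1/r$, so $0\leq h\leq\frac r2\cdot\frac1{r-1}\leq1$. Moreover,
\begin{equation}\label{eq:h}
h(1)=(r-\sC)(L-1)=\sC-\frac r2,\qquad h(\ell)=p_\ell\bigl(r-\sC+h(\ell+1)\bigr).
\end{equation}

\emph{One step.} For $2\leq i\leq n$ put
\[
D_i=Y_i-\sC+h(\ell_i)-h(\ell_{i-1}).
\]
Condition on the history $\cF_{i-1}$ of the states at times $1,\dots,i-1$. It determines $\ell=\ell_{i-1}$ and the ranking used at step $i$. Let $j$ be the rank of the previous symbol $\sS_{i-1}$ in this ranking. Then $Y_i$ equals $j$ with probability $p_\ell$ and takes each other value with probability $q_\ell$. Therefore
\begin{align*}
\E[Y_i\mid\cF_{i-1}]&=(1-p_\ell)\,\frac r2+p_\ell\,r+(q_\ell-p_\ell)(r-j),\\
\E[h(\ell_i)\mid\cF_{i-1}]&=(1-p_\ell)\,h(1)+p_\ell\,h(\ell+1).
\end{align*}
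Adding these and using \eqref{eq:h} gives
\begin{equation}\label{eq:key}
\E[D_i\mid\cF_{i-1}]=(q_\ell-p_\ell)(r-j).
\end{equation}
This is nonnegative for every reference. It is zero for $\sRS$, where always $j=r$.

\emph{One strand.} The corrections telescope, and $Y_1,\sC\in[1,r]$, so
\[
\Bigl|\sum_{i=1}^nY_i-\sC n-\sum_{i=2}^nD_i\Bigr|=\bigl|Y_1-\sC+h(\ell_1)-h(\ell_n)\bigr|\leq r\leq\frac{\epsilon n}2.
\]
Let $W_{\sR}=\sum_{i=2}^n\bigl(D_i-\E[D_i\mid\cF_{i-1}]\bigr)$. By \eqref{eq:ranks} and \eqref{eq:key},
\[
\cost_{\sR}(\sS)\geq\sC n-\frac{\epsilon n}2+W_{\sR},\qquad
\cost_{\sRS}(\sS)\leq\sC n+\frac{\epsilon n}2+W_{\sRS}.
\]
Since $Y_i+h(\ell_i)\in[1,r+1]$, Lemma~\ref{lem:azuma} applies. With $t=\epsilon n/2$ it gives
\begin{equation}\label{eq:tails}
\pr\bigl(\cost_{\sR}(\sS)\leq(\sC-\epsilon)n\bigr)\leq e^{-\gamma n},\qquad
\pr\bigl(\cost_{\sRS}(\sS)\geq(\sC+\epsilon)n\bigr)\leq e^{-\gamma n}.
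\end{equation}

\emph{The batch.} By a union bound over the strands, the last inequality in \eqref{eq:main} fails with probability at most $\sM e^{-\gamma n}$. The middle one always holds. If the first one fails, some word of length $\lfloor(\sC-\epsilon)n\rfloor$ contains all $\sM$ strands as subsequences. There are at most $r^{rn}$ words of that length, and the strands are independent. By \eqref{eq:tails}, this event has probability at most $r^{rn}e^{-\gamma n\sM}\leq e^{-\gamma n}$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:mu}}

\begin{IEEEproof}
Consider the graph on the states with edges $(a,\ell)\to(b,1)$ for $b\neq a$, and $(a,\ell)\to(a,\ell+1)$ for $\ell<k$. It is strongly connected. Recording the states is a shift-commuting bijection from bi-infinite admissible sequences to bi-infinite paths, so it preserves entropy and Lemma~\ref{lem:parry} describes $\mu$. Give the state $(a,\ell)$ the weight
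\[
\phi_\ell=(r-1)\sum_{j=1}^{k+1-\ell}\lambda^{-j}.
\]
Then
\begin{equation}\label{eq:phi}
1=\phi_1>\phi_2>\dots>\phi_{k+1}=0,\qquad\lambda\phi_\ell=(r-1)\phi_1+\phi_{\ell+1}\quad(1\leq\ell\leq k).
\end{equation}
The second relation is the eigenvector equation for this graph. Hence
\[
p_\ell=\frac{\phi_{\ell+1}}{\lambda\phi_\ell}\leq\frac{\phi_1}{\lambda\phi_\ell}=q_\ell,\qquad p_k=0.
\]
Finally, $p_1\cdots p_j=\lambda^{-j}\phi_{j+1}=(r-1)\sum_{i=j+1}^k\lambda^{-i}$, and summing over $0\leq j\leq k$ gives $L$.
\end{IEEEproof}

This completes the proof of Theorem~\ref{th:main}.

\section{Exact Optimality}\label{sec:exact}

The inequality $\cost_{\sRS}(\cS_k)\leq\cost(\cS_k)$ printed in \cite{EH} can be read in two ways. Read literally, it compares $\sRS$ with a reference chosen after seeing the batch, and it is false.

\begin{proposition}\label{prop:false}
For $r=3$, $k=1$ and $\ln\sM=o(n)$, we have $\cost(\cS_1)<\cost_{\sRS}(\cS_1)$ with probability at least $1/6-o(1)$.
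\end{proposition}

\begin{IEEEproof}
Here $\cost_{\sRS}(\sS)=n+\sS_1+B$, where $\sS_1$ is uniform on $\{0,1,2\}$ and $B\sim\mathrm{Bin}(n-1,1/2)$ is independent of $\sS_1$. Let $B_{\max}$ be the largest value of $B$ in the batch. Suppose that exactly one strand attains it, and that this strand begins with $2$. Then $\sRS$ costs $n+B_{\max}+2$, while $\overline{201}$ costs at most $n+B_{\max}+1$.

For $b\leq2n/3-1$ we have $\pr(B=b+1)\geq\frac12\pr(B=b)$. Also, $\sM\,\pr(B=b)\,\pr(B\leq b)^{\sM-1}\geq\pr(B_{\max}=b)$ by a union bound. So the maximizer is unique with probability at least
\[
\sum_{b\geq0}\sM\,\pr(B=b+1)\,\pr(B\leq b)^{\sM-1}\geq\tfrac12\,\pr(B_{\max}\leq2n/3-1)=\tfrac12-o(1),
\]
where the last step uses $\pr(B>2n/3-1)=e^{-\Omega(n)}$. A unique maximizer begins with $2$ with probability $1/3$.
\end{IEEEproof}

The second reading compares $\sRS$, in distribution, with a reference fixed in advance. This is inequality (6) in the proof in \cite{EH}. It is true, and although we did not need it, it also follows quickly from \eqref{eq:phi}. It is a weighted analogue of the subsequence bound in \cite{HR}.

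\begin{proposition}\label{prop:dom}
For all $r\geq2$ and $k,n,\sM\geq1$, every fixed reference $\sR$ and every $t$,
\[
\pr\bigl(\cost_{\sR}(\cS_k)\leq t\bigr)\leq\pr\bigl(\cost_{\sRS}(\cS_k)\leq t\bigr).
\]
\end{proposition}

\begin{IEEEproof}
By independence we may take $\sM=1$. Let $P_{a,\ell}$ be the law of the word $w$ formed by the next $m$ symbols from state $(a,\ell)$. The transition probabilities telescope: $\phi_\ell P_{a,\ell}(w)=\lambda^{-m}\phi_{\ell'}$ if $a^\ell w$ is admissible with final run of length $\ell'$, and $P_{a,\ell}(w)=0$ if it is not admissible. If $a^{\ell+1}w$ is admissible, then so is $aw$, and its final run is no longer. Thus $\phi_{\ell+1}P_{a,\ell+1}(w)\leq\phi_1P_{a,1}(w)$, that is,
\begin{equation}\label{eq:pointwise}
p_\ell P_{a,\ell+1}(w)\leq q_\ell P_{a,1}(w).
\end{equation}
Here and below, terms with the factor $p_k$ or $\phi_{k+1}$ are zero.

Let $\sR^a$ be the shift of $\sRS$ that starts just after the symbol $a$. Put $F_m(\ell,t)=P_{a,\ell}(\cost_{\sR^a}(w)\leq t)$, which by symmetry does not depend on $a$. We claim that
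\[
P_{a,\ell}(\cost_{\sR}(w)\leq t)\leq F_m(\ell,t)\quad\text{for all }\sR,a,\ell,t.
\]
This is trivial for $m=0$. For $m\geq1$, rank the symbols by first appearance in $\sR$, and let $j$ be the rank of $a$. The symbol of rank $i$ first appears at position $i$ or later. Conditioning on the first symbol of $w$ and applying induction to the rest of $\sR$ gives
\begin{align*}
P_{a,\ell}(\cost_{\sR}(w)\leq t)&\leq q_\ell\sum_{i\neq j}F_{m-1}(1,t-i)+p_\ell F_{m-1}(\ell+1,t-j)\\
&=q_\ell\sum_{i=1}^rF_{m-1}(1,t-i)-\Delta(t-j),
\end{align*}
where $\Delta(s)=q_\ell F_{m-1}(1,s)-p_\ell F_{m-1}(\ell+1,s)$. By \eqref{eq:pointwise}, $\Delta(s)$ is a sum of nonnegative weights over the words of length $m-1$ whose $\sR^a$-cost is at most $s$. So $\Delta$ is nondecreasing, and the bound is largest for $j=r$. Its value there is $F_m(\ell,t)$, since for $\sR=\sR^a$ we have $j=r$ and equality. This proves the claim.

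By symmetry, $\sS_1$ is uniform and independent of $\ell_1$. Hence $\pr(\cost_{\sR}(\sS)\leq t)\leq\frac1r\sum_{i=1}^r\E F_{n-1}(\ell_1,t-i)$, with equality for $\sRS$.
\end{IEEEproof}

\section{Conclusion and Outlook}\label{sec:conc}

The asymptotic optimality of the periodic reference comes down to identity \eqref{eq:key}. The deduction of Theorem~\ref{th:main} used neither stationarity nor maximum entropy beyond Lemma~\ref{lem:mu}. It therefore applies to any chain of that form with $p_\ell\leq q_\ell$, with $L$ taken to be its mean run length.

We have not determined the second-order term of the cost. For $r=4$ and $k=1$ it has order $\sqrt{n\log\sM}$ over a wide range of $\sM$ \cite{MRRY}. Proposition~\ref{prop:dom} gives a starting point for general $k$, since it bounds the success probability of every fixed reference by that of $\sRS$.

\end{document}
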